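\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\NC}{{\rm NC}}
\newcommand{\NCi}{{\rm NC}_{\rm irr}}
\newcommand{\Ni}{\mathcal{NC}_{\rm irr}}
\newcommand{\Mi}{\mathcal{M}_{\rm irr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title[Motzkin decomposition of free cumulants]
{A short proof of the Motzkin decomposition of free cumulants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lenczewski decomposed the free cumulants of variables from two free algebras
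into Motzkin cumulants of their orthogonal replicas. We give a short proof of
this theorem and of the operator-valued formula on which it rests. The Motzkin
cumulants are written as sums of products over the edges of nesting trees.
Each edge contributes $-1$ if its ends belong to the same algebra and $0$
otherwise, which gives the values of the unmixed cumulants and the vanishing
of the mixed ones at once. We also give a short proof of the M\"obius inversion
formula for Motzkin cumulants in an arbitrary operator-valued probability
space, assuming Lenczewski's two vanishing conditions for all partitions
generated by the defining recursion.
\end{abstract}
\maketitle

\section{Introduction}

Each kind of cumulants comes with its own family of partitions. The free
cumulants $r_n$ of Speicher \cite{Sp} use noncrossing partitions, and the
Boolean cumulants $\beta_n$ of Speicher and Woroudi \cite{SW} use interval
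partitions. Lehner \cite{Leh} and Belinschi and Nica \cite{BN} showed that $r_n$
is an alternating sum of products of Boolean cumulants over irreducible
noncrossing partitions.

In \cite{L2}, Lenczewski refined this relation by means of Motzkin words
$w=j_1\cdots j_n$. He attached to $w$ a family $\Ni(w)$ of adapted partitions
and two operator-valued functions, the {\it $w$-Boolean cumulant} $B_w$ and the
{\it Motzkin cumulant} $K_w$. Under two vanishing conditions on the $w$-Boolean
cumulants, they satisfy the inversion formula
\begin{equation}\label{i1}
K_w=\sum_{\pi\in\Ni(w)}(-1)^{|\pi|-1}B_\pi .
\end{equation}
He then evaluated $K_w$ on {\it orthogonal replicas} $a_1(j_1),\ldots,a_n(j_n)$,
which are tensor product copies of variables from two noncommutative
probability spaces $(\cA_1,\varphi_1)$ and $(\cA_2,\varphi_2)$. The value is zero
if both algebras occur. Otherwise it is
\begin{equation}\label{i2}
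\sum_{\sigma\in\Mi(w)}(-1)^{|\sigma|-1}\beta_\sigma[a_1,\ldots,a_n]\,p_{j_1},
\end{equation}
where $p_{j_1}$ is a projection and $\Mi(w)$ consists of the irreducible
partitions whose depths are prescribed by $w$. For the scalar versions $k_w$ of
these cumulants this yields the decomposition
\begin{equation}\label{i3}
r_n(\tau(a_1),\ldots,\tau(a_n))=\sum_{w\in\mathscr{M}_n}k_w(a_1,\ldots,a_n),
\end{equation}
where $\tau$ embeds each algebra in the free product and $\mathscr{M}_n$ is the
set of reduced Motzkin words of length $n$. These are Theorems 5.3, 9.2 and 10.4
of \cite{L2}.

The difficulty lies in the evaluation of $K_w$ on replicas. The proof in
\cite{L2}, the only one known to us, starts from a moment formula of \cite{L1}.
It develops rules for removing projections from moments, transfers them by
induction to $B_w$ and then to $K_w$, and treats mixed cumulants by a further
induction with three cases.

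We replace these steps by one computation. The blocks of an irreducible
noncrossing partition $\sigma$ form a tree under nesting. Give an edge the
weight $\epsilon=1$ if its ends belong to different algebras and $\epsilon=0$
otherwise. For replicas, $B_\pi$ turns out to be a sum over the ways of obtaining
$\pi$ from some $\sigma\in\Mi(w)$ by contracting edges, each contracted edge
carrying its weight. In \eqref{i1} each remaining edge carries the sign $-1$.
Therefore
\[
K_w(a_1(j_1),\ldots,a_n(j_n))
=\sum_{\sigma\in\Mi(w)}\beta_\sigma[a_1,\ldots,a_n]
\prod_{{\rm edges\ of\ }\sigma}(\epsilon-1)\;p_{j_1},
\]
and both \eqref{i2} and the vanishing of mixed cumulants can be read off.

We prove \eqref{i2} and \eqref{i3} in the generality of \cite{L2}. For
\eqref{i1}, we assume the vanishing conditions in the form in which they are used
there, namely for all partitions generated by the recursion. Their narrowest
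literal reading is not sufficient, as Remark~\ref{hyp} shows. No result of
\cite{L1,L2} is assumed, and the standard facts on free cumulants collected in
Theorem~\ref{standard} enter only in the last step.

Several ingredients are known. The description of coarsenings by sets of edges
is due to Belinschi and Nica \cite[Proposition 2.13]{BN}, and the same count ends
the proof of \eqref{i1} in \cite{L2}. We compute moments in Voiculescu's free
product representation \cite{V}, whose connection with replicas is pointed out
in \cite[Remark 6.3]{L2}. Expansions in Boolean cumulants in which the algebras
alternate along the nesting were found for free variables by Jekel and Liu
\cite{JL} and by F\'evrier, Mastnak, Nica and Szpojankowski \cite{FMNS}, and for
replicas in \cite{L1}. What we add is to keep operator coefficients in this
expansion. Nested cumulants can then be evaluated by substitution, and this
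leads to the product over edges.

Sections 2 and 3 contain the combinatorial preliminaries, and Section 4 the
inversion formula. Replicas are recalled in Section 5. Their $w$-Boolean and
Motzkin cumulants are computed in Sections 6 and 7, and the decomposition
follows in Section 8.

\section{Boolean and free cumulants}

We write $\NC(n)$ and ${\rm Int}(n)$ for the noncrossing and the interval
partitions of $[n]=\{1,\ldots,n\}$, and $\hat 1_n$ for the one-block partition.
A subset of $[n]$ is identified, when convenient, with an initial segment of
$\mathbb N=\{1,2,\ldots\}$.

\medskip
\noindent{\it Nesting.}
Let $\pi\in\NC(n)$. A block $U$ is an {\it outer block} of a block $V$ if
$\min U<\min V\leq\max V<\max U$. The {\it depth} $d(V)$ is one plus the number
of outer blocks of $V$. Blocks of depth one are {\it outermost}. The others are
{\it inner} and form the set $I(\pi)$. An inner block $V$ has a nearest outer
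block $o(V)$, and its {\it bridge} is the pair $(k,m)$ of consecutive elements of
$o(V)$ between which it lies.

The set $\NCi(n)$ of {\it irreducible} partitions consists of those with exactly
one outermost block. For such $\pi$, the edges $\{V,o(V)\}$, $V\in I(\pi)$, make
the set of blocks a tree, called the {\it nesting tree}. Every noncrossing
partition is uniquely a concatenation of irreducible components.

\medskip
\noindent{\it Cumulants.}
Let $(\cA,\varphi)$ be a noncommutative probability space, that is, a unital
complex algebra with a linear functional such that $\varphi(1)=1$. Its free and
Boolean cumulants are determined by
\[
\varphi(a_1\cdots a_n)=\sum_{\pi\in\NC(n)}r_\pi[a_1,\ldots,a_n]
=\sum_{\pi\in{\rm Int}(n)}\beta_\pi[a_1,\ldots,a_n],
\]
where the subscript $\pi$ indicates the product over blocks. If $\varphi_\pi$ is
the analogous product of moments, inclusion--exclusion gives
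\begin{equation}\label{boolean}
\beta_n=\sum_{\pi\in{\rm Int}(n)}(-1)^{|\pi|-1}\varphi_\pi .
\end{equation}

\begin{Theorem}\label{standard}
In any noncommutative probability space the following hold.
\begin{enumerate}
\item {\rm \cite{BN}}
$r_n=\sum_{\pi\in\NCi(n)}(-1)^{|\pi|-1}\beta_\pi$.
\item {\rm \cite{Sp}}
If each of $a_1,\ldots,a_n$ is taken from one of two free unital subalgebras and
both subalgebras are used, then $r_n(a_1,\ldots,a_n)=0$.
\end{enumerate}
\end{Theorem}

For noncrossing $\rho$ and $\pi$ we write $\rho\ll\pi$, as in \cite{BN}, if $\rho$
refines $\pi$ and the restriction $\rho|_W$ is irreducible for each $W\in\pi$.
For $T\subseteq I(\rho)$, let $\rho^T$ be obtained from $\rho$ by merging every
$V\in T$ with $o(V)$. We include a proof of the next lemma, which comes from
\cite{BN}.

\begin{Lemma}\label{tree}
For $\rho\in\NCi(n)$, the map $T\mapsto\rho^T$ is a bijection from the subsets of
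$I(\rho)$ onto $\{\pi:\rho\ll\pi\}$. The nesting tree of $\rho^T$ arises from that
of $\rho$ by contracting the edges $\{V,o(V)\}$, $V\in T$, and these are the edges
of the nesting trees of the restrictions $\rho|_W$, $W\in\rho^T$. In particular,
$|\rho^T|-1=|I(\rho)\setminus T|$.
\end{Lemma}

\begin{proof}
Merging $V$ with $o(V)$ creates no crossing, keeps the endpoints of $o(V)$ and
contracts one edge of the tree. Hence $\rho\ll\rho^T$, and $T$ is recovered as
the set of inner blocks of the restrictions $\rho|_W$. Conversely, let
$\rho\ll\pi$ and let $V$ be an inner block of $\rho|_W$, where $W\in\pi$. Then
$o(V)\subseteq W$, since otherwise
$\min W<\min o(V)<\min V<\max o(V)$ would be a crossing in $\pi$. Thus
$\pi=\rho^T$, where $T$ is the set of all such $V$.
\end{proof}

\section{Partitions adapted to Motzkin words}

A word $w=j_1\cdots j_n$ over $\mathbb N$ is a {\it Motzkin word} of {\it height}
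$h(w)=j_1$ if $j_1=j_n=\min_k j_k$ and consecutive letters differ by at most one.
It is {\it reduced} if $h(w)=1$. For $V\subseteq[n]$, let $w_V$ be the subword
carried by $V$. If $w_V$ is a Motzkin word, we call $V$ a {\it Motzkin block} and
put $h(V)=h(w_V)$.

\begin{Definition}[\cite{L2}]
The set $\Ni(w)$ consists of the partitions in $\NCi(n)$ into Motzkin blocks such
that
\begin{enumerate}
\item[(a)] $h(V)\geq\max(j_k,j_m)$ if $V$ has the bridge $(k,m)$,
\item[(b)] blocks with a common bridge have equal heights,
\item[(c)] $h(V)\geq h(w)+d(V)-1$ for every block $V$.
\end{enumerate}
The set $\mathcal M(w)$ consists of all $\sigma\in\NC(n)$ such that
$j_k=h(w)+d(V)-1$ whenever $k\in V\in\sigma$. Its irreducible elements form the
set $\Mi(w)$.
\end{Definition}

In \cite{L2}, condition (c) is written as $h(V)\geq d(V)$, which is the same for
reduced words. Our proofs apply to either version.

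We need two auxiliary sets. Let $\cS(w)$ be defined like $\Ni(w)$, with (c)
replaced by the stronger condition
\begin{enumerate}
\item[(c$'$)] $h(V)>h(o(V))$ for every inner block $V$.
\end{enumerate}
Let $\cR(w)$ be the set of partitions obtained from $\hat 1_n$ by repeatedly
replacing a block $W$ with an element of $\Ni(w_W)$. Then
\begin{equation}\label{chain}
\Mi(w)\subseteq\cS(w)\subseteq\Ni(w)\subseteq\cR(w)\subseteq\NCi(n).
\end{equation}

\begin{Lemma}\label{closed}
Let $w$ be a Motzkin word.
\begin{enumerate}
\item If $\rho\in\cS(w)$ and $\rho\ll\pi$, then $\pi\in\cS(w)$ and
$\rho|_W\in\cS(w_W)$ for all $W\in\pi$.
\item Every partition in $\cR(w)$ satisfies {\rm (a)}.
\end{enumerate}
\end{Lemma}

\begin{proof}
(1) By Lemma~\ref{tree}, an inner block of $\rho|_W$ has the same nearest outer
block and bridge as in $\rho$, so $\rho|_W\in\cS(w_W)$. For the claim on $\pi$, it
suffices to merge a single block $V$, of height $g$ and with bridge $(k,m)$, with
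$U=o(V)$. The positions $k+1$ and $m-1$ are endpoints of blocks with this bridge.
Hence $j_{k+1}=j_{m-1}=g$ by (b), and $j_k,j_m\in\{g-1,g\}$ by (a). It follows
that $U\cup V$ is a Motzkin block of height $h(U)$. The other blocks with bridge
$(k,m)$ have height $g$ and receive the bridge $(k,\min V)$ or $(\max V,m)$, whose
larger letter is $g$. No other bridge changes. Thus (a) and (b) persist, and so
does (c$'$), because $h(V)>h(U)$.

(2) Condition (a) implies $h(V)\geq h(o(V))$. For partitions into Motzkin blocks
it is therefore equivalent to the following: $j_r\geq\max(j_k,j_m)$ whenever
$k<r<m$ and $k,m$ are consecutive in a block. Suppose that $\pi$ has this
property, replace $W\in\pi$ with an element of $\Ni(w_W)$, and let $k,m$ be
consecutive in a new block. If $r\in W$, the inequality holds by the definition
of $\Ni(w_W)$. Otherwise $r$ lies between consecutive elements $k',m'$ of $W$,
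and $j_r\geq\max(j_{k'},j_{m'})$. Either $(k',m')=(k,m)$, or one of $k',m'$ lies
strictly between $k$ and $m$ and the first case applies to it.
\end{proof}

\section{Motzkin cumulants and inversion formula}

Let $(\cC,\cB,E)$ be an operator-valued probability space, so that $E$ is a unital
$\cB$-bimodule map from a unital algebra $\cC$ onto a unital subalgebra $\cB$.
Let $f_w:\cC^n\to\cB$ be multilinear functions indexed by Motzkin words. For a
noncrossing partition $\pi$ into Motzkin blocks, $f_\pi$ is defined by the usual
nesting. It is the ordered product over the irreducible components, and if $\pi$
is irreducible with outermost block $V=\{k_1<\cdots<k_s\}$, then
\[
f_\pi[x_1,\ldots,x_n]=f_{w_V}(x_{k_1}c_1,\ldots,x_{k_{s-1}}c_{s-1},x_{k_s}).
\]
Here $c_t$ is the value of the part of $\pi$ between $k_t$ and $k_{t+1}$, or $1$
if this part is empty. Let $\mathcal{I}nt(w)$ be the set of interval partitions
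into Motzkin blocks of height $h(w)$.

\begin{Definition}[\cite{L2}]
The {\it $w$-Boolean cumulants} $B_w$ and the {\it Motzkin cumulants} $K_w$ are the
unique solutions of the recursions
\begin{align}
E(x_1\cdots x_n)&=\sum_{\pi\in\mathcal{I}nt(w)}B_\pi[x_1,\ldots,x_n],\label{defB}\\
B_w(x_1,\ldots,x_n)&=\sum_{\pi\in\Ni(w)}K_\pi[x_1,\ldots,x_n].\label{defK}
\end{align}
\end{Definition}

By induction, both functions are right $\cB$-linear in the last argument. We may
therefore substitute \eqref{defK} in every block of $\pi\in\cR(w)$, which gives
\begin{equation}\label{subst}
B_\pi=\sum_{\substack{\rho\ll\pi\\ \rho|_W\in\Ni(w_W)\ {\rm for\ all}\ W\in\pi}}K_\rho .
\end{equation}
All partitions $\rho$ in this sum belong to $\cR(w)$, and $\pi$ is one of them.

\begin{Definition}\label{ded}
Given $w$, the cumulants $B$ are {\it dedicated} to $(x_1,\ldots,x_n)$ if
$B_\pi[x_1,\ldots,x_n]=0$ for every $\pi\in\cR(w)$ which contains
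\begin{enumerate}
\item an inner block $V$ with $h(V)=h(o(V))$, or
\item two adjacent blocks with a common bridge and different heights.
\end{enumerate}
By Lemma~\ref{closed}(2), these $\pi$ are exactly the elements of
$\cR(w)\setminus\cS(w)$.
\end{Definition}

\begin{Theorem}\label{inversion}
Let $w$ be a Motzkin word of length $n$. If the cumulants $B$ are dedicated to
$(x_1,\ldots,x_n)$ in the sense of Definition~\ref{ded}, then
\[
K_w(x_1,\ldots,x_n)=\sum_{\pi\in\Ni(w)}(-1)^{|\pi|-1}B_\pi[x_1,\ldots,x_n].
\]
\end{Theorem}

\begin{proof}
We omit the arguments. If $\pi\in\cR(w)\setminus\cS(w)$, then $B_\pi=0$, and by
Lemma~\ref{closed}(1) every $\rho$ in \eqref{subst} lies in
$\cR(w)\setminus\cS(w)$. Downward induction on the number of blocks shows that
$K_\pi=0$ on this set. For $\pi\in\cS(w)$, the same lemma now turns \eqref{subst}
into the sum of $K_\rho$ over all $\rho\in\cS(w)$ with $\rho\ll\pi$. By
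Lemmas~\ref{tree} and~\ref{closed}(1),
\[
\sum_{\pi\in\cS(w)}(-1)^{|\pi|-1}B_\pi
=\sum_{\rho\in\cS(w)}K_\rho\sum_{T\subseteq I(\rho)}(-1)^{|I(\rho)\setminus T|}=K_w,
\]
since the inner sum vanishes unless $\rho=\hat 1_n$. The remaining elements of
$\Ni(w)$ have $B_\pi=0$.
\end{proof}

\begin{Remark}\label{hyp}
The hypothesis in \cite[Definition 5.2]{L2} consists of the relations
\begin{align*}
B_v(\ldots,x_kB_{v'}(\ldots),\ldots)&=0\quad{\rm if}\ h(v)=h(v'),\\
B_v(\ldots)B_{v'}(\ldots)&=0\quad{\rm if}\ h(v)\neq h(v').
\end{align*}
They are stated there for blocks of partitions adapted to $w$. The proof applies
them to the blocks and nested arguments produced by further refinement as well
(see \cite[Example 5.4]{L2}). Understood in this way they imply
Definition~\ref{ded}, since each $B_\pi$ in question contains one of the two
expressions.

The wider reading is necessary. For $w=12321$, no pair of blocks of adapted
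partitions is in either position, so the narrow reading imposes nothing. Take
$\cC=\cB=\mathbb C$ and all $x_k=1$. Then $B_{11}=K_{11}=0$, $K_{121}=1$,
$K_{1221}=1-2K_{121}=-1$ and $K_{12321}=1-K_{1221}=2$. The alternating sum,
however, equals $B_{12321}-B_{1221}B_3=0$.
\end{Remark}

\section{Orthogonal replicas}

Fix noncommutative probability spaces $(\cA_i,\varphi_i)$ with units $1_i$, where
$i=1,2$, and put $\bar\imath=3-i$. We regard the two algebras as disjoint and say
that elements of $\cA_i$ have {\it label} $i$. Let $\widetilde\cA_i$ be obtained
by freely adjoining an idempotent $q_i$ to $\cA_i$, put $q_i^\perp=1_i-q_i$, and
extend $\varphi_i$ by
\[
\widetilde\varphi_i(a_1q_ia_2\cdots q_ia_s)=\varphi_i(a_1)\cdots\varphi_i(a_s),
\qquad a_1,\ldots,a_s\in\cA_i .
\]
In particular,
$\widetilde\varphi_i(q_iy)=\widetilde\varphi_i(yq_i)=\widetilde\varphi_i(y)$.
Place a copy of $(\widetilde\cA_i,\widetilde\varphi_i)$ at each {\it site} $(i,r)$,
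where $r\in\mathbb N$ is the {\it color} of the site. Let $\Phi$ be the product
functional on tensors in which almost all components are $1_i$ or $q_i$.

\begin{Definition}[\cite{L1,L2}]
The {\it orthogonal replica} $a(j)$ of $a\in\cA_i$ of color $j$ is the tensor with
$a$ at the site $(i,j)$, with $q_{\bar\imath}^\perp$ at $(\bar\imath,j-1)$ if $j>1$,
with $q_{\bar\imath}$ at $(\bar\imath,r)$ for all $r\geq j$, and with units
elsewhere. The replicas generate a unital algebra $\cA_{\rm rep}$.
\end{Definition}

The element $e_m=\prod_{i=1,2}(1_i(1)+\cdots+1_i(m))$ has the projections $q_i$ at
all sites of colors $\geq m$ and units elsewhere. The differences
$p_m=e_m-e_{m-1}$, where $e_0=0$, are mutually orthogonal projections. Together
with $1$ they span an algebra $\cB$. We identify $b\in\cB$ with the eventually
constant sequence $(b[g])_{g\geq1}$ given by $bp_g=b[g]p_g$. Thus
$p_m[g]=\delta_{m,g}$, while $e_m[g]$ is $1$ for $g\leq m$ and $0$ for $g>m$.

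\begin{Definition}
Let $\Psi_g$ be the functional which sets $q_1,q_2$ equal to zero at all sites of
colors $<g$ and then applies $\Phi$. Define $E:\cA_{\rm rep}\to\cB$ by
\[
E(x)[g]=\Psi_g(x),\qquad g\in\mathbb N .
\]
\end{Definition}

If the components of a tensor $x$ are words in $q_i$ and elements of $\cA_i$, this
says that $E(x)=\Phi(x)e_m$, where $m$ is the least color at which a projection
occurs and $e_\infty=1$. Since $\Psi_g(e_mx)=\Psi_g(xe_m)=e_m[g]\Psi_g(x)$ for all
$m$, the triple $(\cA_{\rm rep},\cB,E)$ is an operator-valued probability space.

\begin{Remark}
This is the expectation of \cite[Definition 7.1]{L2}. The formula there is also
$\Phi(x)e_m$, but only projections at the beginning or end of a component are
counted. For a tensor obtained from a product of replicas by expanding each
$q_i^\perp$, our $m$ is always attained by such a projection. Indeed, if no replica
has color $m$, then the sites of color $m$ carry only projections and units.
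Otherwise the leftmost replica of color $m$, say of label $i$, puts
$q_{\bar\imath}$ at $(\bar\imath,m)$ before any element of $\cA_{\bar\imath}$.
\end{Remark}

\section{$w$-Boolean cumulants of orthogonal replicas}

Fix $a_1,\ldots,a_n\in\cA_1\cup\cA_2$ and a Motzkin word $w=j_1\cdots j_n$ of
height $h$. From now on, $\beta_s$ is the Boolean cumulant of $\varphi_i$ if all
its arguments have label $i$, and it is zero if their labels are mixed. We
abbreviate $\beta_\sigma[a_1,\ldots,a_n]$ to $\beta_\sigma$.

The label of a block is that of its first variable. For $V\in I(\sigma)$, put
\[
\epsilon_\sigma(V)=
\begin{cases}
1&\text{if $V$ and $o(V)$ have different labels,}\\
0&\text{otherwise.}
\end{cases}
\]
The {\it level} of $\sigma\in\mathcal M(w)$ after the position $k$ is
\[
g_k(\sigma)=h+\#\{V\in\sigma:\min V\leq k<\max V\}.
\]
The blocks counted here form a chain under nesting. If this chain is nonempty,
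then $g_k(\sigma)$ exceeds the height of its innermost block by one.

\begin{Lemma}\label{moment}
If $x_k=a_k(j_k)b_k$, where $b_1,\ldots,b_n\in\cB$, then
\[
B_w(x_1,\ldots,x_n)=\sum_{\sigma\in\Mi(w)}\beta_\sigma
\prod_{V\in I(\sigma)}\epsilon_\sigma(V)\prod_{k=1}^n b_k[g_k(\sigma)]\;p_h .
\]
\end{Lemma}

\begin{proof}
The summand is multiplicative over irreducible components. In view of
\eqref{defB}, it is thus enough to show that $E(x)$, where $x=x_1\cdots x_n$, is
given by the same sum taken over $\mathcal M(w)$. If $g>h$, then $\Psi_g(x)=0$,
because $a_1(h)$ has a projection at a site of color $h$. If $g<h$, then
$\Psi_g(x)=0$, because a component of color $h-1$ begins with some $q_i^\perp$.
Hence $E(x)=\Psi_h(x)p_h$.

At the site $(i,r)$, let $\cA_i$ act on itself by left multiplication. Let $q_i$
act by $y\mapsto\varphi_i(y)1_i$ if $r\geq h$, and by zero if $r<h$. Denoting the
tensor of units by $\Omega$, we obtain $\Psi_h(x)$ by applying $\varphi_1$ and
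$\varphi_2$ to all components of $x\Omega$.

A {\it stack of level} $g\geq h$ is a tensor $y_h\otimes\cdots\otimes y_{g-1}$ with
an entry $y_r\in\ker\varphi_{l_r}$ at the site $(l_r,r)$ for $h\leq r<g$, where the
labels $l_r$ alternate, and with units elsewhere. The stack of level $h$ is
$\Omega$. An element $b\in\cB$ multiplies a stack of level $g$ by $b[g]$, as one
sees by taking $b=e_m$.

Now let $a\in\cA_i$ and $j\geq h$. The projections in $a(j)$ annihilate all stacks
except those of the form $s$ or $s\otimes y$. Here $s$ has level $j$, its last
entry (if any) has label $\bar\imath$, and $y\in\ker\varphi_i$. Writing
$z^\circ=z-\varphi_i(z)1_i$, we have
\begin{align*}
a(j)s&=\varphi_i(a)\,s+s\otimes a^\circ,\\
a(j)(s\otimes y)&=\varphi_i(ay)\,s+s\otimes(ay)^\circ .
\end{align*}
In these four terms the replica, respectively, opens and at once closes, opens,
closes, or modifies an entry of color $j$ on top of the stack.

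Expand $x\Omega$ from right to left by these rules. Only the terms which return to
$\Omega$ contribute to $\Psi_h(x)$. In such a term, put the positions which act on
the same entry into one block. Since only the top entry is accessible, the
resulting partition $\sigma$ is noncrossing, and the entries below that of a block
belong to its outer blocks. Hence $\sigma\in\mathcal M(w)$, the labels are constant
on blocks, and $\epsilon_\sigma(V)=1$ for all inner blocks. Conversely, each such
$\sigma$ arises exactly once: the four operations are performed at its singletons
and at the last, first and intermediate elements of its other blocks,
respectively.

In the term of $\sigma$, the element $b_k$ meets a stack of level $g_k(\sigma)$. A
block $\{k_1<\cdots<k_s\}$ of label $i$ contributes
\[
\widetilde\varphi_i(a_{k_1}q_i^\perp a_{k_2}\cdots q_i^\perp a_{k_s})
=\beta_s(a_{k_1},\ldots,a_{k_s}),
\]
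where the equality follows from \eqref{boolean} by expanding each $q_i^\perp$.
\end{proof}

Since the $b_k$ are arbitrary, this formula can be substituted into itself.

\begin{Lemma}\label{nested}
If $\pi\in\NCi(n)$ consists of Motzkin blocks, then
\[
B_\pi[a_1(j_1),\ldots,a_n(j_n)]
=\sum_{\substack{\sigma\in\Mi(w),\ T\subseteq I(\sigma)\\ \sigma^T=\pi}}
\beta_\sigma\prod_{V\in T}\epsilon_\sigma(V)\;p_h .
\]
\end{Lemma}

\begin{proof}
A partition $\sigma\in\NCi(n)$ belongs to $\Mi(w)$ if and only if its blocks carry
constant words and every inner block satisfies
\begin{equation}\label{step}
h(V)=h(o(V))+1 .
\end{equation}
Apply Lemma~\ref{moment} to the blocks $W$ of $\pi$, starting with the innermost
ones. Each yields a multiple of $p_{h(W)}$, and we obtain a sum over all choices of
$\sigma_W\in\Mi(w_W)$. Let $\sigma$ be the union of the $\sigma_W$. By
Lemma~\ref{tree}, the choices correspond to the pairs $(\sigma,T)$ such that
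$\sigma^T=\pi$, the blocks of $\sigma$ carry constant words, and \eqref{step} holds
for $V\in T$.

The term of $(\sigma,T)$ is $\beta_\sigma\prod_{V\in T}\epsilon_\sigma(V)\,p_h$,
multiplied by one factor for each inner block $W'$ of $\pi$. If $W'$ has the bridge
$(k,m)$ in $W$, this factor is $p_{h(W')}[g]$, where $g$ is the level of $\sigma_W$
after $k$. Let $V$ be the outermost block of $\sigma_{W'}$, so that $h(W')=h(V)$.
The innermost block of $\sigma_W$ counted in $g$ is $o(V)$, so that $g=h(o(V))+1$.
Therefore the factor is $1$ if $V$ satisfies \eqref{step}, and $0$ otherwise. These
blocks $V$ run through $I(\sigma)\setminus T$, and hence the surviving terms are
exactly those with $\sigma\in\Mi(w)$.
\end{proof}

\section{Motzkin cumulants of orthogonal replicas}

\begin{Theorem}\label{main}
Let $a_1,\ldots,a_n\in\cA_1\cup\cA_2$ and let $w=j_1\cdots j_n$ be a Motzkin word of
height $h$. If all labels are equal, then
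\[
K_w(a_1(j_1),\ldots,a_n(j_n))
=\sum_{\sigma\in\Mi(w)}(-1)^{|\sigma|-1}\beta_\sigma[a_1,\ldots,a_n]\;p_h .
\]
Otherwise $K_w(a_1(j_1),\ldots,a_n(j_n))=0$.
\end{Theorem}

\begin{proof}
By \eqref{chain} and Lemma~\ref{closed}(1), every $\sigma^T$ with $\sigma\in\Mi(w)$
belongs to $\cS(w)$. Lemma~\ref{nested} thus shows that the cumulants $B$ are
dedicated to the replicas. Inserting that lemma in Theorem~\ref{inversion}, we get
\begin{align*}
K_w(a_1(j_1),\ldots,a_n(j_n))
&=\sum_{\sigma\in\Mi(w)}\beta_\sigma\sum_{T\subseteq I(\sigma)}
(-1)^{|I(\sigma)\setminus T|}\prod_{V\in T}\epsilon_\sigma(V)\;p_h\\
&=\sum_{\sigma\in\Mi(w)}\beta_\sigma
\prod_{V\in I(\sigma)}\bigl(\epsilon_\sigma(V)-1\bigr)\;p_h .
\end{align*}
If all labels are equal, each factor of the last product is $-1$. If they are not,
then either some block of $\sigma$ has mixed labels, so that $\beta_\sigma=0$, or
some edge of the nesting tree joins blocks with different labels, so that its
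factor is $0$.
\end{proof}

This is \cite[Theorem 9.2]{L2}. The formula there is written with the Boolean
cumulants of replicas of one color $j$ with respect to $\Psi_j$. These equal our
$\beta_s$, by Lemma~\ref{moment} for constant words.

\begin{Example}
For $w=1221$, the set $\Mi(w)$ consists of $\{\{1,4\},\{2,3\}\}$ and
$\{\{1,4\},\{2\},\{3\}\}$. Put $\epsilon_k=1$ if $a_k$ and $a_1$ have different
labels, and $\epsilon_k=0$ otherwise. For every labeling, the Motzkin cumulant is
\[
\beta_2(a_1,a_4)\bigl((\epsilon_2-1)\beta_2(a_2,a_3)
+(\epsilon_2-1)(\epsilon_3-1)\beta_1(a_2)\beta_1(a_3)\bigr)p_1 .
\]
Replacing each $\epsilon_k-1$ by $\epsilon_k$ gives the $w$-Boolean cumulant.
\end{Example}

\section{Decomposition of free cumulants}

Define $\zeta:\cB\to\mathbb C$ by $\zeta(b)=b[1]$. Let $\tau$ denote the embeddings
of $\cA_1$ and $\cA_2$ in their free product with identified units, and let $r_n$
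be the free cumulants of the free product functional $\varphi_1\star\varphi_2$.

\begin{Definition}[\cite{L2}]
For $w=j_1\cdots j_n\in\mathscr M_n$ and $a_1,\ldots,a_n\in\cA_1\cup\cA_2$, the
{\it scalar-valued Motzkin cumulant} is
\[
k_w(a_1,\ldots,a_n)=\zeta\bigl(K_w(a_1(j_1),\ldots,a_n(j_n))\bigr).
\]
\end{Definition}

\begin{Theorem}
For all $n\geq1$ and $a_1,\ldots,a_n\in\cA_1\cup\cA_2$,
\[
r_n(\tau(a_1),\ldots,\tau(a_n))=\sum_{w\in\mathscr M_n}k_w(a_1,\ldots,a_n).
\]
If all labels are equal, then
\[
k_w(a_1,\ldots,a_n)=\sum_{\sigma\in\Mi(w)}(-1)^{|\sigma|-1}\beta_\sigma[a_1,\ldots,a_n],
\]
and otherwise $k_w(a_1,\ldots,a_n)=0$.
\end{Theorem}

\begin{proof}
The values of $k_w$ follow from Theorem~\ref{main} and $\zeta(p_1)=1$. For mixed
labels, the free cumulant also vanishes, by Theorem~\ref{standard}(2).

For equal labels, let $\sigma\in\NCi(n)$ and let $d_k$ be the depth of the block
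containing $k$. The number of blocks $V$ with $\min V\leq k<\max V$ belongs both to
$\{d_k-1,d_k\}$ and to $\{d_{k+1}-1,d_{k+1}\}$. Hence $|d_{k+1}-d_k|\leq1$, and
$d_1\cdots d_n$ is a reduced Motzkin word. It is the only $w\in\mathscr M_n$ with
$\sigma\in\Mi(w)$. Thus, as observed in \cite{L1}, $\NCi(n)$ is the disjoint union
of the sets $\Mi(w)$, $w\in\mathscr M_n$. Since $\tau$ preserves the moments of each
$\cA_i$, the decomposition follows from Theorem~\ref{standard}(1).
\end{proof}

\end{document}
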